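# Lipschitz Preserving Smoothing on a Cube: Sharp Rates and Critical Dimensions for Linear Estimators

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Beta–Bernstein smoother attains the optimal rate on an interval, and its mean is never steeper than the regression curve. This paper determines when a linear smoother on a cube of dimension $d\ge2$ can have both properties, with steepness measured by the Euclidean Lipschitz constant. For Hölder smoothness $1\le s\le2$ and a fixed positive error variance, the minimax mean integrated squared error of Lipschitz preserving linear smoothers has exact order $n^{-2s/(d+s\gamma)}$. For the equispaced design $\gamma=\max(2,d/2)$. For independent design points with a density bounded above and away from zero, the order holds in probability with $\gamma=\max\{2,(d-1)/2\}$. The classical rate is therefore attainable if and only if $d\le4$ in the first case and $d\le5$ in the second. For $d\ge6$ no design makes it attainable. The upper bounds are achieved with non-negative weights summing to one, and for such weights no design has a better rate than the random one.

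Key words: Bernstein polynomials, beta kernels, Lipschitz constant, minimax rate, non-parametric regression, optimal design, optimal transport

## 1. Introduction

This paper finds the statistical cost of requiring that a linear smoother never exaggerate the steepness of a regression surface. In low dimensions the requirement does not affect the rate of convergence. Above a critical dimension, which depends on the design, it costs a power of the sample size.

Brown & Chen (1999) smoothed equispaced data on an interval by averaging a Bernstein polynomial against a beta kernel. Their estimator has non-negative weights and a mean integrated squared error (MISE) of order $n^{-4/5}$, boundary included. It also inherits a property established for Bernstein polynomials by Brown *et al.* (1987): it does not increase Lipschitz constants. The beta step retains this property because the kernels increase stochastically with $x$ while their means move at less than unit speed. Thus a slope in the fit which exceeds sampling error is evidence that the true curve is at least that steep somewhere, whatever its smoothness.

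In several variables the property is lost. The tensor product Bernstein polynomial of $|x|$ on $[0,1]^d$ has a gradient of length $\sqrt d$ at the origin. We ask whether any linear smoother recovers the property without giving up the rate $n^{-2s/(2s+d)}$ of Stone (1982).

Two lines of earlier work come closest. Anastassiou *et al.* (1991) and de la Cal & Valle (1999) studied how far Bernstein-type operators can enlarge a modulus of continuity. In Banach space theory, Bourgain (1987) and Begun (1999) extended Lipschitz maps approximately from a $\delta$-net, and Pernecká & Smith (2015) obtained finite rank approximations with Lipschitz norm tending to one on compact convex sets. Begun's method of extending and then convolving at bandwidth $h$ inflates the constant by a factor $1+O(\delta/h)$. That bound yields the classical rate only for $d\le2$, even when the boundary is ignored. The minimax theory of beta kernels (Bertin & Klutchnikoff, 2011) does not address the constraint. We know of no earlier sharp rates under it, although our lower bounds resemble the order barrier of Goodman & LeVeque (1985) for total variation diminishing difference schemes.

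The obstruction we find is geometric. A directional derivative of a Lipschitz preserving fit is an average of difference quotients of the data. If the root MISE is $b$, then most of the chords in this average must point within about $b^{1/2}$ of the given direction. A window needs about $b^{-d/2}$ grid points, or $b^{-(d-1)/2}$ random points, to supply such chords in every direction. Averaging out the noise needs $b^{-2}$ points. Comparing these counts gives the critical dimensions four and five.

Section 2 sets out the model and constructs an estimator, using the kernel splitting scheme of Brown & Chen. The theorems are in section 3, the rates are compared in section 4, and section 5 gives the proofs.

## 2. A Lipschitz preserving estimator

Let $Q=[-1,1]^d$, where $d\ge2$, and let $x_1,\dots,x_n$ be distinct points of $Q$. We observe

$$y_j=m(x_j)+\epsilon_j,\qquad j=1,\dots,n,$$

where, given the design, the errors are independent with mean zero and variance $\sigma^2$. For $1\le s\le2$, let $\mathcal H_s$ consist of the $C^1$ functions on $Q$ with

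$$|m|\le1,\qquad|\nabla m|\le1,\qquad|\nabla m(x)-\nabla m(x')|\le2|x-x'|^{s-1}.$$

Distances and Lipschitz constants are Euclidean.

A *linear smoother* is an estimator $\hat m(x)=\sum_jw_j(x)y_j$ whose weights may depend on the design. It is *positive* if $w_j\ge0$ and $\sum_jw_j=1$. It is *Lipschitz preserving* if $\operatorname{Lip}(E\hat m)\le\operatorname{Lip}(m)$ for every Lipschitz $m$. A real Lipschitz function extends from any subset with the same constant, so an equivalent condition is

$$\operatorname{Lip}(\hat m)\le\operatorname{Lip}(y):=\max_{i\ne j}\frac{|y_i-y_j|}{|x_i-x_j|}\qquad\text{for all }y\in\mathbb R^n.\tag{1}$$

We construct estimators for two designs.

**(E)** The equispaced grid with spacing $\delta=2/N$ and $n=(N+1)^d$ points.

**(R)** Independent points with a fixed density $p$ on $Q$, where $0<p_0\le p\le p_1<\infty$.

Given an exponent $\gamma$, put

$$h=n^{-1/(d+s\gamma)},\qquad b=h^s,\qquad\text{so that}\quad nh^d=b^{-\gamma}.$$

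Scalar functions act on vectors coordinatewise. The weights are

$$w_j(x)=Ef_j\{\sin(\arcsin x^*+hZ)\},\qquad Z\sim N(0,I_d),\tag{2}$$

where $x^*$ is a point near $x$ and $\{f_j\}$ is a partition of unity on $Q$. The law of $\sin(\arcsin x^*+hZ)$ takes the place of the beta kernel. It is supported on $Q$, and its spread in coordinate $i$ is about $hq_i(x^*)$, where $q_i(t)=(1-t_i^2)^{1/2}$.

To define $x^*$, let $\Pi$ be the nearest point projection onto the convex set

$$Q_b=\Big\{x\in Q:\prod_iq_i(x)\ge b^{d/(d+1)}\Big\}.$$

For a constant $A\ge1$, set

$$x^*=\Lambda^{-1}(\Pi x),\qquad\Lambda(t)=t+Ab\int_0^t(1-v^2)^{-5/4}\,dv,\quad|t|<1.\tag{3}$$

This map contracts slightly in the interior and more strongly near the boundary.

For (E), the $f_j$ are the weights of multilinear interpolation on the grid.

For (R), first retain each $x_j$ independently with probability $p_0/p(x_j)$. This step can be omitted if $p$ is uniform. Put $D(t)=\operatorname{diag}\{q_i(t)\}$, $\omega=h/(4\sqrt d)$ and

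$$G=\Big\{t\in Q:\min_iq_i(t)\ge\tfrac14b^{2/5},\ \prod_iq_i(t)\ge2^{-d}b^{d/(d+1)}\Big\}.$$

Fix an $n^{-2}$-net in $G$ of cardinality polynomial in $n$. For $t\in G$, let $t_0$ be the nearest net point, with ties broken in a fixed order. Write the retained points of the window $t_0+\omega D(t_0)Q$ as $t_0+\omega D(t_0)z_l$, $l=1,\dots,k$, and write $t=t_0+\omega D(t_0)z_*$. Let $\bar z$ and $\hat\Sigma$ be the mean and covariance of the empirical law of the $z_l$. The $f_j(t)$ are the local linear weights

$$\alpha_l=k^{-1}\{1+(z_l-\bar z)^T\hat\Sigma^{-1}(z_*-\bar z)\}\tag{4}$$

at these points, and zero at the others. For $t\notin G$, put $f_j(t)=1/n$.

## 3. Main results

Let $\mathcal R$ be the infimum, over Lipschitz preserving linear smoothers, of

$$\sup_{m\in\mathcal H_s}\int_QE\{\hat m(x)-m(x)\}^2\,dx.$$

Let $\mathcal R^+$ be the infimum over those which are also positive. Both quantities are conditional on the design. Write

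$$r_n(\gamma)=n^{-2s/(d+s\gamma)},$$

so that $r_n(2)$ is the classical rate. All theorems assume $d\ge2$ and $1\le s\le2$. The letters $c$ and $K$ stand for positive constants, which may change from line to line but depend neither on $n$ nor on the design points.

The exact rates, in theorems 3 and 4, rest on the upper bound in theorem 1 and on the argument behind theorem 2.

**Theorem 1**

*Suppose either that (E) holds and $\gamma\ge d/2$, or that (R) holds and $\gamma\ge\max\{2,(d-1)/2\}$. Let $A$ be a sufficiently large constant. For all large $n$, and in case (R) with probability tending to one, (2) defines a positive Lipschitz preserving smoother with*

$$\sup_{m\in\mathcal H_s}\int_Q\{E\hat m(x)-m(x)\}^2dx\le Kb^2,\qquad\int_Q\operatorname{var}\{\hat m(x)\}\,dx\le K\sigma^2b^\gamma.$$

The next result makes no assumption about the arrangement of the points.

**Theorem 2**

*Fix $\sigma>0$. For every design of $n$ distinct points in $Q$,*

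$$\mathcal R^+\ge c\,r_n\big(\max\{2,(d-1)/2\}\big),\qquad\mathcal R\ge c\,r_n\big(\max\{2,(d+1)/3\}\big).$$

In particular, for $d\ge6$ no choice of design and weights gives a Lipschitz preserving linear smoother with the classical rate. The grid meets a stronger obstruction.

**Theorem 3**

*Under (E), with $\sigma>0$ fixed and $\gamma=\max(2,d/2)$, for all large $n$,*

$$c\,r_n(\gamma)\le\mathcal R\le\mathcal R^+\le K\,r_n(\gamma).\tag{5}$$

*If $\sigma=0$, then (5) holds with $\gamma=d/2$.*

**Theorem 4**

*Under (R), fix $\sigma>0$ and let $\gamma=\max\{2,(d-1)/2\}$. For every $\varepsilon>0$ there are $c$ and $K$ such that, for all large $n$, (5) holds with probability at least $1-\varepsilon$.*

## 4. Comparison of the rates

Table 1 specializes the theorems to $s=2$, the smoothness considered by Brown & Chen.

Table 1. *Order of the minimax MISE for $s=2$ and fixed $\sigma>0$. The last two columns refer to Lipschitz preserving linear smoothers*

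| Dimension | Unconstrained | Design (R) | Design (E) |
|---|---|---|---|
| $2\le d\le4$ | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ |
| $d=5$ | $n^{-4/9}$ | $n^{-4/9}$ | $n^{-2/5}$ |
| $d\ge6$ | $n^{-4/(d+4)}$ | $n^{-4/(2d-1)}$ | $n^{-2/d}$ |

From dimension five onwards, uniformly random points outperform equispaced points by a power of $n$. By theorem 2 they are a rate optimal design for positive smoothers. For signed weights and $d\ge6$, the best exponent over all designs is not determined here. It lies between those of theorems 2 and 4.

The noiseless part of theorem 3 also bears on Bernstein polynomials. For $s=2$, the best $L^2$ error of a Lipschitz preserving linear operator on the grid has order $N^{-1}$, and it is attained with $h\asymp N^{-1/2}$. These are the error and bandwidth of the Bernstein operator. On an interval, or for the $\ell_1$ metric, multilinear interpolation preserves the constant and has error $N^{-2}$. In Euclidean dimension two or more, the Bernstein order cannot be improved.

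Finally, the estimator of theorem 1 preserves every concave modulus of continuity. By (1) and Kantorovich duality, the laws $\{w_j(x)\}$ and $\{w_j(x')\}$ have a coupling with expected distance at most $|x-x'|$, and Jensen's inequality applies.

## 5. Proofs

We use Kantorovich duality, the quadratic Wasserstein distance $W_2$ and the gluing of couplings; see Villani (2009). A quantity is *negligible* if it is uniformly smaller than every negative power of $n$. Lemmas 1 to 4 prepare for theorem 1 and assume its conditions, with $n$ large. Among their constants, only those in lemma 1(b) depend on $A$.

**Lemma 1**

*(a) If $x\in Q$ and $|a-\arcsin x^*|\le h\log n$, then each $\cos a_i$ is within a factor 2 of $q_i(x^*)$, and $\sin a\in G$.*

*(b) $\int_Q|x^*-x|^2dx\le Kb^2$ and $\int_Q\prod_iq_i(x^*)^{-1}dx\le K$.*

*Proof.* Put $\tau=1-|x_i^*|$. If $\tau\le1/2$, restricting the integral in (3) to $[1-2\tau,1-\tau]$ gives $\tau\ge b\tau(4\tau)^{-5/4}$. Hence in all cases $\tau\ge b^{4/5}/4$ and $q_i(x^*)\ge b^{2/5}/2$. Also $|x_i^*|\le|(\Pi x)_i|$, so $x^*\in Q_b$. Part (a) follows because $h\log n=o(b^{2/5})$.

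On $Q_b$ we have $|x_i-x_i^*|\le Kb(1-|x_i|)^{-1/4}$ and $q_i(x^*)\ge q_i(x)$. These give the required bounds for the integrals over $Q_b$.

The set $Q\setminus Q_b$ has volume at most $Kb^{2d/(d+1)}(\log n)^{d-1}$. Moreover $Q_b$ contains the cube $(1-b^{2/(d+1)})Q$, and $|\Pi x-x^*|\le Kb^{4/5}$. Therefore $|x-x^*|\le Kb^{2/(d+1)}$ everywhere, while $\prod_iq_i(x^*)^{-1}\le b^{-d/(d+1)}$. The two integrals over $Q\setminus Q_b$ are thus $o(b^2)$ and $o(1)$. □

If $\nu$ has a log-concave density with support of diameter $\Delta$, and $g$ is a probability density with respect to $\nu$, then

$$W_2^2(g\nu,\nu)\le K\Delta^2\int(g-1)^2d\nu.\tag{6}$$

This combines two known results. The Poincaré constant of $\nu$ is at most $K\Delta^2$ (Bobkov, 1999), and $W_2(g\nu,\nu)\le2\|g\nu-\nu\|_{\dot H^{-1}(\nu)}$ (Peyre, 2018). The next lemma applies (6) in a dyadic argument of the kind introduced by Ajtai *et al.* (1984).

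**Lemma 2**

*Let $\nu$ have a log-concave density on $\mathbb R^{d-1}$, supported in a box with sides $4l_1,\dots,4l_{d-1}$, where $l_j\le1$. Let $\nu_k$ be the empirical law of $k$ independent draws from $\nu$, and put*

$$\Psi(\ell)=k^{-1}\ell^2\prod_j\max(1,l_j/\ell).$$

*For $0<\rho\le1$,*

$$EW_2(\nu_k,\nu)\le K\rho+K\sum\Psi(\ell)^{1/2},$$

*where the sum is over $\ell\in\{1,\frac12,\frac14,\dots\}$ with $\ell\ge\rho$.*

*Proof.* Enclose the box in a cube of side 4 and subdivide it dyadically. Let $\mu_\ell=\sum_C\nu_k(C)\nu(\cdot\mid C)$, where $C$ runs over the cells of side $4\ell$ with positive mass. There are at most $K\prod_j\max(1,l_j/\ell)$ such cells, and $\mu_1=\nu$.

Given that $C$ contains $k_C\ge1$ draws, the counts in its children are multinomial. The density $g$ of $\mu_{\ell/2}(\cdot\mid C)$ with respect to $\nu(\cdot\mid C)$ therefore satisfies

$$E\int(g-1)^2d\nu(\cdot\mid C)\le2^{d-1}/k_C.$$

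The law $\nu(\cdot\mid C)$ is log-concave. Applying (6) in each cell and summing with weights $k_C/k$ gives $EW_2^2(\mu_{\ell/2},\mu_\ell)\le K\Psi(\ell)$. At the first $\ell<\rho$ we have $W_2(\mu_\ell,\nu_k)\le K\rho$. The triangle inequality finishes the proof. □

For a unit vector $u$, let $i=i(u)$ index a coordinate of largest absolute value, so that $|u_i|\ge d^{-1/2}$. Let $P_uz=z-(z_i/u_i)u$ be the projection along $u$ onto $\{z_i=0\}$. Only these $(d-1)$-dimensional projections of the windows will have to be matched.

**Lemma 3**

*Under (R), outside an event of negligible probability, the following statements hold for all $t\in G$.*

*(a) $0\le f_j(t)\le Kb^\gamma/\prod_iq_i(t)$, $\ \sum_jf_j(t)=1$ and $\sum_jf_j(t)x_j=t$.*

*(b) Let $z$ equal $z_l$ with probability $\alpha_l$, and let $U$ be uniform on $Q$. For every unit vector $u$ there is a coupling such that*

$$E|D(t_0)P_u(z-U)|^2\le Kb\,q_{i(u)}(t_0)^{-1/2}.$$

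*Proof.* Fix a net point $t_0$ and write $q_j=q_j(t_0)$. Its window lies in $Q$, since $1-|t_{0j}|\ge q_j^2/2\ge\omega q_j$. By the Chernoff bound, except with negligible probability,

$$k\asymp b^{-\gamma}\prod_jq_j,\qquad\text{and hence}\qquad k\ge cb^{-1-1/(d+1)}.\tag{7}$$

Given $k$, the $z_l$ are independent and uniform on $Q$. Hoeffding's inequality and (7) give $|\bar z|\le b^{1/2}$ and $\hat\Sigma\ge I/4$, except with negligible probability. Also $|z_*|\le b^{1/2}$ for every $t$ assigned to $t_0$. Therefore

$$|k\alpha_l-1|\le Kb^{1/2}.\tag{8}$$

The weights (4) sum to one and have mean $z_*$, and $|q_j(t)-q_j|\le K/n$. This proves (a) for the points assigned to $t_0$.

Next fix $u$, and let $\nu$ be the law of $D(t_0)P_uU$. It is log-concave on a coordinate hyperplane, and is supported in a box with sides $4q_j$, $j\ne i$. Apply lemma 2 with $\rho^2=bq_i^{-1/2}$.

The definition of $G$ gives $\rho\le Kq_j$ for all $j$, and $\rho\le1$. The conditions on $\gamma$ give

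$$b^{-\gamma}q_i\ge\rho^{-2\gamma}\ge\rho^{-(d-1)}.$$

With (7), these inequalities yield

$$\Psi(\rho)\le K\rho^2,\qquad\Psi(1)=k^{-1}\le K\rho^{2+2/(d+1)}.$$

Since $\log\Psi$ is convex in $\log\ell$, we obtain $\Psi(\ell)\le K\rho^2(\rho/\ell)^{2/(d+1)}$ on $[\rho,1]$. Thus $EW_2(\nu_k,\nu)\le K\rho$.

The distance $W_2(\nu_k,\nu)$ is a $Kk^{-1/2}$-Lipschitz function of $(z_1,\dots,z_k)$, and a uniform variable is a Lipschitz function of a normal one. By Gaussian concentration and (7), $W_2(\nu_k,\nu)\le K\rho$ except with negligible probability.

Take a union bound over $t_0$, over $i$, and over an $n^{-1}$-net of the vectors $u/u_i\in Q$. Replacing $u/u_i$ by a net point changes the distance by at most $K/n$. The bound therefore holds for all $t_0$ and $u$ simultaneously.

Finally, in an optimal coupling of $\nu_k$ and $\nu$, multiply the mass leaving the $l$th atom by $k\alpha_l$. The cost at most doubles. The first marginal becomes the law of $D(t_0)P_uz$, and by (8) the second becomes $g\nu$ with $|g-1|\le Kb^{1/2}$. By (6), $W_2^2(g\nu,\nu)\le Kb\le K\rho^2$. The resulting coupling of the two images lifts to a coupling of $z$ and $U$, which proves (b). □

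We now show that, over distances of at least $h$, splitting increases slopes only by a second order amount. A related improvement for empirical transport between separated measures appears in Manole & Niles-Weed (2024). In case (R) we work on the event of lemma 3.

**Lemma 4**

*Let $\operatorname{Lip}(y)\le1$ and $F(a)=\sum_jy_jf_j(\sin a)$. Let $x\in Q$, $|u|=1$ and $L\ge h$. If $a$ and $a'=a+Lu$ both lie within $h\log n$ of $\arcsin x^*$, then*

$$|F(a')-F(a)|^2\le|\sin a'-\sin a|^2+\eta L^2,\qquad\eta=Kb\sum_ju_j^2q_j(x^*)^{-1/2}.$$

*Proof.* Let $X$ and $X'$ be design points drawn with probabilities $f_j(\sin a)$ and $f_j(\sin a')$, and put $V=X'-X$. Under any coupling,

$$|F(a')-F(a)|\le E|V|,\qquad EV=\sin a'-\sin a.$$

Under (E), independent draws give $E|V|^2\le|EV|^2+d\delta^2/2$. This suffices, because $\delta^2/h^2\le Kb^{2\gamma/d}\le Kb$.

Under (R), let $D_0$ and $D_0'$ be the scaling matrices of the two windows. Then

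$$X=\sin a+\omega D_0z+O(n^{-2}),\qquad X'=\sin a'+\omega D_0'z'+O(n^{-2}).$$

Glue the couplings of lemma 3(b) along a common $U$. Put $\bar D=\int_0^1\operatorname{diag}\{\cos(a+vLu)\}\,dv$. Then $\sin a'-\sin a=L\bar Du$, and both $D_0$ and $D_0'$ are within $KL$ of $\bar D$. Substituting $z=P_uz+(z_i/u_i)u$, and likewise for $z'$, gives

$$V=T\bar Du+\xi,\qquad T=L+\omega(z_i'-z_i)/u_i\in[L/2,3L/2],$$

where

$$|\xi|\le\omega|D_0P_u(z-U)|+\omega|D_0'P_u(z'-U)|+KhL.$$

Lemmas 1 and 3, with $h^2\le b$, imply $E|\xi|^2\le KL^2b\,q_i(x^*)^{-1/2}$. By the Cauchy–Schwarz inequality and expansion of the square,

$$(E|V|)^2\le ET\cdot E\frac{|V|^2}{T}=|EV|^2-|E\xi|^2+ET\cdot E\frac{|\xi|^2}{T}\le|EV|^2+3E|\xi|^2.$$

The lemma follows because $u_i^2\ge1/d$. □

*Proof of theorem 1.* Positivity follows from that of the $f_j$.

To prove (1), let $\operatorname{Lip}(y)\le1$ and $\bar F(a)=EF(a+hZ)$. Fix $x\in Q$ and a unit vector $u$. Write $a_0=\arcsin x^*$, $q_i=q_i(x^*)$ and $\zeta=a_0+hZ^\perp$, where $Z^\perp$ is the component of $Z$ orthogonal to $u$.

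Take an independent uniform variable $Y$ on $(0,1)$, and put

$$R=(-2\log Y)^{1/2},\qquad R'=\{-2\log(1-Y)\}^{1/2}.$$

Each has density $ve^{-v^2/2}$ on $v>0$, and always $R+R'>1$. Differentiating the normal density gives

$$u\cdot\nabla\bar F(a_0)=\frac1{h\sqrt{2\pi}}E\{F(\zeta+hRu)-F(\zeta-hR'u)\}.$$

The two arguments are at least $h$ apart. Except with negligible probability, both lie within $h\log n$ of $a_0$. In that case lemma 4 and the triangle inequality in $\mathbb R^{d+1}$ bound the difference by

$$h\int_{-R'}^R\Big\{\sum_iu_i^2\cos^2(\zeta_i+hvu_i)+\eta\Big\}^{1/2}dv.$$

Otherwise it is at most $2\sqrt d$. Since $P(-R'<v<R)=e^{-v^2/2}$,

$$u\cdot\nabla\bar F(a_0)\le E\Big\{\sum_iu_i^2\cos^2(a_{0i}+hZ_i)+\eta\Big\}^{1/2}+\text{a negligible term}.$$

Now $E\cos^2(a_{0i}+hZ_i)\le q_i^2+h^2$. Jensen's inequality and homogeneity give, for every vector $v$,

$$\{v\cdot\nabla\bar F(a_0)\}^2\le\sum_iv_i^2q_i^2\,(1+K_0b\,q_i^{-5/2}),\tag{9}$$

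where $K_0$ does not depend on $A$. Choose $A\ge K_0$.

On $Q_b$, the derivative of $\arcsin\Lambda^{-1}(x)$ in a unit direction $e$ has coordinates

$$v_i=\frac{e_i}{q_i(1+Ab\,q_i^{-5/2})}.$$

For this $v$ the right side of (9) is at most one. Hence $\hat m$ is 1-Lipschitz on the convex set $Q_b$. Since $\hat m=\hat m\circ\Pi$ and $\Pi$ is 1-Lipschitz, (1) holds on $Q$.

For the bias, draw $t=\sin(a_0+hZ)$, and then draw a design point $X$ with probabilities $f_j(t)$. We have $Et=e^{-h^2/2}x^*$ and $E|t-x^*|^2\le dh^2$. Given $t\in G$, the point $X$ has mean $t$ and lies within $Kh$ of it. The probability that $t\notin G$ is negligible. Thus

$$|EX-x^*|+E|X-x^*|^2\le Kh^2.$$

Taylor's formula at $x^*$ now gives $|E\hat m(x)-m(x)|\le Kh^s+|x^*-x|$. Lemma 1(b) bounds the integral of its square.

For the variance, we claim that

$$\sum_jw_j^2(x)\le\max_jw_j(x)\le Kb^\gamma\prod_iq_i(x^*)^{-1}.$$

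Under (R) this follows from lemmas 1(a) and 3(a). Under (E), on the event $|Z|\le\log n$, the condition $f_j(t)>0$ confines each $Z_i$ to an interval of length at most $4\delta/(hq_i)$, and $(\delta/h)^d\le Kb^\gamma$. The complementary event is negligible. A second use of lemma 1(b) completes the proof. □

The lower bounds all come from the next lemma, which holds for any design. Write $B(a,H)$ for an open ball and $z_{ij}=x_j-x_i$.

**Lemma 5**

*There are constants $\beta_0$ and $A_0$ with the following property. Suppose that a Lipschitz preserving linear smoother has MISE at most $\beta^2$ throughout $\mathcal H_s$, where $0<\beta\le\beta_0$. Put $H=(A_0\beta)^{1/s}$. Then there are at least $cH^{-d}$ disjoint balls $B(a,H)$, each with associated vectors $g_1,\dots,g_n\in\mathbb R^d$, such that:*

*(a) The number $M$ of design points in $B(a,9H)$ is at most $KnH^d$. If $\sigma>0$, then $\sum_j|g_j|^2\le K\beta^2H^{-2}$. If the smoother is positive, then $\sum_j|g_j|\le K/H$.*

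*(b) For every unit vector $e$ there is a function $\psi_e$ vanishing outside $B(a,H)$, with $|\psi_e|\le H$ and $\operatorname{Lip}(\psi_e)\le K$, such that $\sum_j(e\cdot g_j)\psi_e(x_j)\ge3/4$.*

*(c) For every unit vector $e$ there are $\pi_{ij}\ge0$ with $\sum_i\pi_{ij}=(e\cdot g_j)_+$ and $\sum_j\pi_{ij}=(e\cdot g_i)_-$, such that*

$$\sum_{i,j}\pi_{ij}|z_{ij}|\le1,\qquad\sum_{i,j}\pi_{ij}(|z_{ij}|-e\cdot z_{ij})\le K\beta.\tag{10}$$

*Proof.* Write $Sf=\sum_jw_jf(x_j)$. By (1), each $w_j$ is Lipschitz. We shall choose $\beta_0$ so that $H\le1/4$.

Let $a$ range over $2H\mathbb Z^d\cap[-\frac14,\frac14]^d$, a set of order $H^{-d}$ points. Fix a smooth probability density $\varphi$ supported in $B(0,\frac12)$. Put $\varphi_a(x)=H^{-d}\varphi\{(x-a)/H\}$ and

$$g_j=\int\varphi_a\nabla w_j=-\int w_j\nabla\varphi_a.$$

For a positive smoother, $\sum_j|g_j|\le\int|\nabla\varphi_a|\le K/H$. We next bound the averages over $a$ of four non-negative quantities.

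First, the average of $M$ is at most $KnH^d$, because the balls $B(a,9H)$ have bounded overlap.

Second, $\|\nabla\varphi_a\|_2^2=KH^{-d-2}$, so

$$\sum_j|g_j|^2\le KH^{-d-2}\int_{B(a,H)}\sum_jw_j^2.$$

If $\sigma>0$, the bound on the integrated variance makes the average at most $K\beta^2H^{-2}$.

Third, let $\Phi=\sum_jw_jx_j$ and $\Delta=d-\operatorname{div}\Phi$. Applying (1) to linear functions shows that $\Phi$ is 1-Lipschitz. Completing a unit vector $e$ to an orthonormal basis gives

$$0\le1-\partial_e(e\cdot\Phi)\le\Delta\qquad\text{almost everywhere}.$$

Fix a smooth $\chi\ge0$ which is supported inside $Q$ and equals one on $\frac12Q$. The coordinate functions belong to $\mathcal H_s$, so

$$\int\chi\Delta=\int\nabla\chi(x)\c\{\Phi(x)-x\}\,dx\le K\beta.$$

Hence the average of $\int\varphi_a\Delta$ is at most $K\beta$.

Fourth, fix a smooth map $\Xi:\mathbb R^d\to\mathbb R^d$ supported in $B(0,1)$, with $|\Xi|\le1$ and $\Xi(z)=z$ on $B(0,\frac12)$. Put $\Xi_a(x)=H\,\Xi\{(x-a)/H\}$. For every choice of signs, each component of $cH^{s-1}\sum_a\pm\Xi_a$ lies in $\mathcal H_s$. Averaging the integrated squared bias over independent signs gives

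$$\sum_a\|S\Xi_a-\Xi_a\|_2^2\le K\beta^2H^{2-2s}.$$

The average of $\|\nabla\varphi_a\|_2^2\|S\Xi_a-\Xi_a\|_2^2$ is therefore at most $K\beta^2H^{-2s}=K/A_0^2$, where $K$ does not depend on $A_0$.

By Markov's inequality, for at least half of the centres all four quantities are at most eight times their bounds. The second is omitted if $\sigma=0$. These centres satisfy (a).

For (b), take $\psi_e=e\cdot\Xi_a$. Since $\partial_e\psi_e=1$ on the support of $\varphi_a$,

$$\sum_j(e\cdot g_j)\psi_e(x_j)=1-\int(S\psi_e-\psi_e)\,\partial_e\varphi_a\ge1-K/A_0.$$

This is at least $3/4$ for large $A_0$.

For (c), condition (1) gives $|\sum_j(e\cdot g_j)y_j|\le\operatorname{Lip}(y)$ for every $y$. In particular $\sum_je\cdot g_j=0$. Kantorovich duality supplies a plan $\pi$ with the stated marginals and cost at most one. It satisfies

$$\sum_{i,j}\pi_{ij}\,e\cdot z_{ij}=\sum_j(e\cdot g_j)(e\cdot x_j)=\int\varphi_a\,\partial_e(e\cdot\Phi)\ge1-K\beta,$$

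which proves (10). □

*Proof of theorem 2.* Let $\beta^2$ be the maximal MISE of a Lipschitz preserving smoother. We may assume $\beta\le\beta_0$. Fix one ball from lemma 5. For every unit vector $e$, parts (b) and (c) give

$$\sum_{i,j}\pi_{ij}\{\psi_e(x_j)-\psi_e(x_i)\}\ge3/4.\tag{11}$$

By (10), the pairs with $|z_{ij}|>8H$ contribute at most $1/4$.

Put $u_{ij}=z_{ij}/|z_{ij}|$, so that $|z_{ij}|-e\cdot z_{ij}=\frac12|z_{ij}|\,|u_{ij}-e|^2$. Let $\theta=K_1\beta^{1/2}$ with $K_1$ large. By (10) and $\operatorname{Lip}(\psi_e)\le K$, the pairs with $|u_{ij}-e|>\theta$ also contribute at most $1/4$ in absolute value.

Every other non-zero term in (11) has both points in $B(a,9H)$ and is at most $2H\pi_{ij}$. Let $J(e)$ be the set of $j$ such that $x_j\in B(a,9H)$ and $|u_{ij}-e|\le\theta$ for some other point $x_i$ of that ball. Since $\sum_i\pi_{ij}\le|g_j|$, we conclude that

$$\sum_{j\in J(e)}|g_j|\ge\frac1{8H}\qquad\text{for every unit vector }e.\tag{12}$$

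Let $\Gamma=H\sum_{x_j\in B(a,9H)}|g_j|$. By (12), lemma 5(a) and the Cauchy–Schwarz inequality,

$$1/8\le\Gamma\le KM^{1/2}\beta.$$

Hence $M\ge c\beta^{-2}$.

If $e$ is uniform on the sphere, then $P\{j\in J(e)\}\le KM\theta^{d-1}$. Averaging (12) gives

$$\Gamma M\beta^{(d-1)/2}\ge c.$$

For a positive smoother $\Gamma\le K$, so $M\ge c\beta^{-(d-1)/2}$. For any smoother $\Gamma\le KM^{1/2}\beta$, so $M\ge c\beta^{-(d+1)/3}$.

Finally $M\le Kn\beta^{d/s}$, so each bound $M\ge c\beta^{-\gamma}$ implies $\beta^2\ge c\,r_n(\gamma)$. □

*Proof of theorem 3.* The upper bounds follow from theorem 1, and the bound $\mathcal R\ge c\,r_n(2)$ for $\sigma>0$ follows from theorem 2. It remains to prove $\mathcal R\ge c\,r_n(d/2)$ for $\sigma\ge0$.

The derivation of (12) did not use $\sigma>0$. We may assume $2\theta\le1$. Since $d\ge2$, there is a unit vector $e$ with first coordinate $2\theta$. By (12), two grid points in $B(a,9H)$ have a direction $u_{ij}$ whose first coordinate lies in $[\theta,3\theta]$.

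The first coordinates of these points differ by a positive amount not exceeding $54\theta H$. On the grid this forces

$$\delta\le54\theta H\le K\beta^{1/2+1/s}.$$

As $\delta\asymp n^{-1/d}$, we obtain $\beta^2\ge c\,r_n(d/2)$. □

*Proof of theorem 4.* Theorem 1 gives the upper bound. The thinning causes no difficulty, since $\mathcal R^+$ depends only on the design and is at most the maximal MISE of any positive Lipschitz preserving smoother built on it. For $d\le5$, theorem 2 gives the lower bound.

Let $d\ge6$, so that $\gamma=(d-1)/2$. Put $\beta=\kappa\,r_n(\gamma)^{1/2}$ for a small constant $\kappa$, and define $H$ as in lemma 5. Suppose that $\mathcal R<\beta^2$, so that the lemma applies, and take any one of its balls.

For a large constant $C$, call $j$ *exposed* to $e$ if there is an $i\ne j$ with

$$|z_{ij}|\le CH,\qquad|z_{ij}|-|e\cdot z_{ij}|\le CH\beta.$$

Every pair containing an unexposed index, in either order, satisfies

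$$1\le\frac{|z_{ij}|}{CH}+\frac{|z_{ij}|-e\cdot z_{ij}}{CH\beta}.$$

Since $|e\cdot g_j|=\sum_i(\pi_{ij}+\pi_{ji})$, (10) yields

$$\sum_{j\text{ unexposed}}|e\cdot g_j|\le\frac{K_2}{CH},\tag{13}$$

where $K_2$ does not depend on $C$.

For $e$ uniform on the sphere, the probability that $j$ is exposed is at most $K(C\beta)^\gamma U_j$, where

$$U_j=\sum_{i:\ 0<|z_{ij}|\le CH}(H/|z_{ij}|)^\gamma.$$

Put $c_d=\frac12E|e_1|$. Suppose that this probability were at most $c_d$ for every $x_j\in B(a,H)$. Averaging (13) over $e$ would give

$$c_d\sum_{x_j\in B(a,H)}|g_j|\le\frac{K_2}{CH}.$$

But the sum on the left is at least $3/(4H)$, by lemma 5(b). Fix $C$ large enough to make this impossible. Every ball then contains a point with $U_j\ge c\beta^{-\gamma}$. Thus $\mathcal R<\beta^2$ implies that at least $cH^{-d}$ indices satisfy this inequality.

We finish by showing that this is unlikely. Put

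$$\mu=nH^d\beta^\gamma=A_0^{d/s}\kappa^{\gamma+d/s}.$$

The design density is bounded, and $|z|^{-2\gamma}$ is locally integrable because $2\gamma=d-1$. Hence, given $x_j$, both the mean and the variance of $U_j$ are at most $KnH^d=K\mu\beta^{-\gamma}$. For small $\kappa$, Chebyshev's inequality gives

$$P(U_j\ge c\beta^{-\gamma})\le K\mu\beta^\gamma.$$

The expected number of such indices is at most $Kn\mu\beta^\gamma=K\mu^2H^{-d}$. Markov's inequality now gives $P(\mathcal R<\beta^2)\le K\mu^2$, which is less than $\varepsilon/2$ when $\kappa$ is small enough. □
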